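# Sharp Rates for the Loss of Optimality at a Darboux Point of Finite Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth control-affine problems with fixed final time and a cost quadratic in an unconstrained control are considered. Let a normal extremal have a Darboux point at which the linearized system has finite controllability index ν. It is proved that, a short time $h$ beyond this point, the extremal misses the optimal cost by at least $ch^{4\nu-2}$. The bound improves to $ch^{2\nu-1}$ if the point is of Type 2, is not conjugate, or admits a second optimal control. The Darboux point is also shown to depend on the extremal in a Hölder-continuous way, with exponent $1/(2\nu-1)$. No existence, compactness, or normality assumption is made on competing trajectories. For every linear system of index ν, all of these exponents are attained with quartic terminal costs. In contact sub-Riemannian geometry, the optimal Hölder exponent of the cut time is $1/3$.

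**Key Words.** Optimal control, global optimality, Darboux point, cut time, controllability index, sub-Riemannian geometry.

## List of Symbols

- $a,b$: parameters of a family of extremals
- $c,C$: positive constants, which may change from line to line
- $E$: excess of a cost over the cost of the extremal
- $N$: truncated $L^2$-distance from the extremal control
- $q$: the integer $2\nu-1$
- $t_D$: Darboux point
- $\Delta$: loss incurred by following the extremal
- $\nu$: index
- $\|\cdot\|$: $L^2$-norm
- $(\ )^*$: value of ( ) on the reference extremal

## 1. Introduction

Méreau and Powers (Ref. 1) call *Darboux point* the time $t_D$ at which an extremal, followed backward from the terminal manifold, ceases to be globally optimal. In geometry, this is the cut point. They say that the point is of Type 1 if the problem still has a solution just beyond it, and of Type 2 if it does not. Under normality and compactness assumptions, they prove that a Type-1 point is conjugate or admits a second optimal trajectory (Ref. 1, Theorem 4.1). They find no comparable property for Type 2.

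These statements are qualitative. This paper determines how far they can be made quantitative for control-affine problems with quadratic control cost. The answer depends on the controllability index ν of the linearized system at $t_D$, which we assume finite. With $q=2\nu-1$ and $h$ small, we prove the following.

(A) From the time $t_D+h$, the extremal beats every other admissible control by at least $ch^q\min\{1,\|u-u^*\|^2\}$.

(B) From the time $t_D-h$, the extremal loses at least $ch^{2q}$. It loses at least $ch^q$, except possibly at a conjugate point of Type 1 from which the optimal control is unique.

(C) Neighboring extremals also have Darboux points, and these vary with Hölder exponent $1/q$.

(D) For every ν, none of these exponents can be improved, even under all the assumptions of Theorem 4.1 of Ref. 1.

The closest earlier results concern (C) when all velocities are available, which corresponds to $\nu=1$. Itoh and Tanaka (Ref. 2) proved that the cut time of a complete Riemannian manifold is locally Lipschitz. Li and Nirenberg (Ref. 3) extended this to Finsler metrics, Castelpietra and Rifford (Ref. 4) gave a Hamiltonian proof, and Metsch (Ref. 5) treats globally hyperbolic spacetimes. In sub-Riemannian geometry, the qualitative theory is well developed (Ref. 6, Chapter 8), and Rifford and Trélat (Ref. 7) proposed studying the regularity of the cut time. We know of no earlier sharp modulus of continuity for $\nu\geq2$, and of no earlier form of the sharp rates (A) and (B).

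Our proofs modify a competing trajectory only while it is close to the extremal. They therefore apply to both types of Darboux point, and also in the presence of abnormal minimizers.

The index is defined in Section 2. Statements (A) and (B) are proved in Section 3, (C) in Section 4, and (D) in Section 5. We begin with an example, whose formulas are derived in Section 5.

**Example 1.1.** Minimize
$$I=\gamma\big(\sqrt3\,[x_2(1)-x_1(1)]\big)+\tfrac12\int_\tau^1u^2\,dt,$$
subject to $\dot x_1=x_2$, $\dot x_2=u$.

(i) Let $\gamma(z)=z^4/4-z^2/2$. The extremal $x^*\equiv0$ has the Darboux point $t_D=0$. From $\tau=-h$, it misses the optimum by $h^6/[4(1+h^3)^2]$. For $h=0.1$, this is about $2.5\times10^{-7}$.

(ii) Let $\gamma(z)=z^4/4-z^2$. An extremal on which the argument of γ equals $a$, with $a$ near 1, has the Darboux point
$$t_D(a)=[(1-a^2)/(2-a^2)]^{1/3}.$$
This function is not Lipschitz at $a=1$.

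## 2. Index of a Darboux Point

Consider the following problem: minimize
$$I=g(x(t_f))+\int_\tau^{t_f}\big[\tfrac12|u|^2+l(t,x)\big]dt,\tag{1}$$
subject to
$$\dot x=f(t,x)+F(t,x)u,\qquad x(t)\in\Omega,\qquad x(t_f)\in M.\tag{2}$$
The initial point and $t_f$ are fixed, $u\in L^2([\tau,t_f];\mathbb R^m)$, the set $\Omega\subset\mathbb R^n$ is open, and $f,F,l$ are $C^\infty$ on $[t_0,t_f]\times\Omega$. Near the endpoint of the reference extremal $x^*$, the set $M$ is a $C^\infty$ submanifold and $g$ is $C^\infty$. Elsewhere, $M$ and $g$ are arbitrary. No growth conditions are imposed.

Let $H=\frac12|u|^2+l+\lambda\cdot(f+Fu)$. By an *extremal* we mean a normal one: a solution of (2) with a multiplier satisfying
$$\dot\lambda=-H_x,\qquad u=-F^T\lambda,\qquad \lambda(t_f)-g_x\perp T_{x(t_f)}M.$$
Let $(x_a,u_a,\lambda_a)$ be a smooth family of extremals on $[t_0,t_f]$, with $a$ in a small Euclidean ball. The value $a=0$ gives $x^*$, and the subscript is then omitted from the quantities defined below.

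A control is *admissible from τ on $x_a$* if its trajectory from $x_a(\tau)$ satisfies (2). For such a control, let $E_a[u,\tau]$ be its cost minus the cost of $u_a$ from the same point. Put
$$N_a(u)=\min\{1,\|u-u_a\|\},\qquad \Delta_a(\tau)=\sup_u\,(-E_a[u,\tau])\in[0,\infty].$$
Prolonging $u$ backward by $u_a$ changes neither $E_a$ nor $N_a$. Hence, the *loss* $\Delta_a$ is nonincreasing in τ. The Darboux point of Ref. 1 is the time $t_D(a)$ such that $\Delta_a>0$ before it and $\Delta_a=0$ after it.

We say that $t_D$ is of *Type 1* if an optimal control exists from $x^*(\tau)$ for all $\tau<t_D$ close to $t_D$, and of *Type 2* otherwise. It is *conjugate* if the second variation on $[t_D,t_f]$ fails to be positive on some nonzero admissible variation.

**Definition 2.1.** Along an extremal, put
$$A=(f+Fu)_x,\qquad B_0=F,\qquad B_{j+1}=\dot B_j-AB_j.$$
The *index* at time $t$ is the least ν such that $[B_0(t),\dots,B_{\nu-1}(t)]$ has rank $n$.

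This is the controllability condition of Silverman and Meadows (Ref. 8). In sub-Riemannian geometry, ν is the step of an ample geodesic (Ref. 9).

**Assumption 2.1.** The extremal $x^*$ has a Darboux point $t_D\in(t_0,t_f)$, and its index ν at $t_D$ is finite.

Let χ be a chart centered at $x^*(t_f)$ that carries $M$ locally onto a linear subspace $M_0$. In a tube around the graph of $x^*$, we use the coordinates $\chi(x-x^*(t)+x^*(t_f))$. The form of the problem is preserved. So is the index, since all the $B_j$ are multiplied by the same invertible matrix. Coordinates are needed only in such a tube, so that Ω may equally well be a manifold.

We use two standard facts.

**Property 2.1.** There is $\rho_0>0$ with the following property. On any subinterval of $[t_0,t_f]$, consider the solution with control $u_a+w$ that takes the value $x_a+d$ at one chosen end. For $|a|,\|w\|,|d|\leq\rho_0$, it exists and stays in the tube. The solution and its running cost are smooth functions of $(a,w,d)$, with derivatives up to order four bounded independently of the subinterval. Weak convergence of $w$ implies uniform convergence of the solution.

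This holds because (2) is affine in $u$. The variational equations have coefficients bounded in $L^1$, and Gronwall's inequality applies (compare Ref. 6, Chapter 8).

**Property 2.2.** If $\dot p=-H_x(t,x,u,p)$ along a trajectory on $[t_1,t_2]$, then the first variation of its running cost is
$$\int_{t_1}^{t_2}(u+F^Tp)\cdot\delta u\,dt+p(t_1)\cdot\delta x(t_1)-p(t_2)\cdot\delta x(t_2).\tag{3}$$

This follows by integrating $(d/dt)(p\cdot\delta x)=-l_x\cdot\delta x+p\cdot F\delta u$.

Fix $\rho\in(0,1)$ so small that every trajectory starting on $x_a$, with $\|u-u_a\|\leq\rho$, satisfies $\|u-u_a\|+\sup|x-x_a|\leq\rho_0/2$.

The first lemma gives the price of a fast correction. Its power of $h$ is the one found by Seidman (Ref. 10) for linear systems.

**Lemma 2.1.** Under Assumption 2.1, there exist $c_1>0$ and a compact interval $J$, centered at $t_D$ and of length at most 1, with the following property. If $a$ is small, $[\tau-h,\tau]\subset J$, and $|\xi|\leq c_1h^q$, then some control on $[\tau-h,\tau]$ leads from $x_a(\tau-h)$ to $x_a(\tau)+\xi$. Its running cost exceeds that of $u_a$ by at most
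$$-\lambda_a(\tau)\cdot\xi+Ch^{-q}|\xi|^2.\tag{4}$$

**Proof.** Write the displacement at time τ produced by $u_a+z$ as $\Gamma z+P(z)$, where Γ is linear, $P(0)=0$, and $\|P'(z)\|\leq C\|z\|$. The adjoint of Γ is given by
$$\Gamma^T\eta=B_0^T\pi,\qquad \dot\pi=-A^T\pi,\qquad \pi(\tau)=\eta.$$
The $j$th derivative of $B_0^T\pi$ is $B_j^T\pi$.

The rank condition holds uniformly for $(\tau,a)$ near $(t_D,0)$. Rescale the interval to unit length and use the equivalence of norms on polynomials. It follows that the Taylor polynomial of $B_0^T\pi$ at τ, of degree $\nu-1$, has norm at least
$$c\sum_{j<\nu}h^{j+1/2}|B_j(\tau)^T\eta|\geq ch^{\nu-1/2}|\eta|.$$
The remainder has norm at most $Ch^{\nu+1/2}|\eta|$. For $J$ short enough, therefore, $\|\Gamma^T\eta\|^2\geq ch^q|\eta|^2$. Thus, Γ has a right inverse $R=\Gamma^T(\Gamma\Gamma^T)^{-1}$ with
$$\|R\|\leq Ch^{-q/2}.\tag{5}$$

On the ball $|\zeta|\leq2|\xi|$, the map $\zeta\mapsto\xi-P(R\zeta)$ has Lipschitz constant at most $Ch^{-q}|\xi|$. This is at most $1/2$ if $c_1$ is small. The map sends 0 to ξ, so it has a fixed point ζ in the ball. Then $z=R\zeta$ produces the displacement ξ, and $\|z\|^2\leq Ch^{-q}|\xi|^2$.

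By (3), the running cost plus $\lambda_a(\tau)\cdot x(\tau)$ is stationary at $z=0$. It therefore changes by at most $C\|z\|^2$, which gives (4). □

## 3. Lower Bounds on Either Side of a Darboux Point

The next lemma is the main estimate. It is a quantitative version of the classical argument of rounding a corner. When $\nu\geq2$, there may be no visible corner, since two minimizers can meet with the same velocity (see, for instance, Ref. 11). We use instead a gradient step, as in Glaeser's inequality (Ref. 12).

**Lemma 3.1.** Under Assumption 2.1, let $a$ be small and $[\tau-h,\tau]\subset J$. Every control $u$ admissible from τ on $x_a$ satisfies
$$E_a[u,\tau]+\Delta_a(\tau-h)\geq ch^qN_a(u)^2,\tag{6}$$
with $c$ independent of $a,\tau,h,u$.

**Proof.** Let $x$ be the trajectory of $u$, and let $w=u-u_a$. Let σ be the largest time in $(\tau,t_f]$ such that the norm of $w$ on $[\tau,\sigma]$ is at most ρ. In this proof, all norms are taken on $[\tau,\sigma]$. Thus, $\|w\|\geq\rho N_a(u)$.

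Solve the adjoint equation along $x$ *forward*, starting from the multiplier of the extremal:
$$\dot p=-H_x(t,x,u,p),\qquad p(\tau)=\lambda_a(\tau).$$
Put $r=u+F(t,x)^Tp$. Gronwall's inequality gives $|p|\leq C$ on $[\tau,\sigma]$, and hence $\|r\|\leq C$. With $D=|x-x_a|+|p-\lambda_a|$, subtraction of the equations of the extremal gives
$$|w|\leq|r|+CD,\qquad D(t)\leq C\int_\tau^t(D+|w|)\,ds.$$
By Gronwall's inequality again, $D\leq C\|r\|$. Therefore,
$$\rho N_a(u)\leq\|w\|\leq C\|r\|.\tag{7}$$

For small $z\in L^2[\tau,\sigma]$, let $y_z$ be the solution with control $u+z$ and $y_z(\sigma)=x(\sigma)$. Put $\xi(z)=y_z(\tau)-x_a(\tau)$, so that $|\xi(z)|\leq C\|z\|$. Let $\Phi(z)$ be the running cost of $y_z$ minus $\lambda_a(\tau)\cdot\xi(z)$. By (3), the gradient of Φ at 0 is $r$.

Take $z=-\epsilon h^qr$. For small fixed ε, we have $\|z\|\leq\rho_0/2$ and $|\xi(z)|\leq c_1h^q$. Define a new control in three pieces:

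- on $[\tau-h,\tau]$, the control of Lemma 2.1 leading to $y_z(\tau)$;
- on $[\tau,\sigma]$, the control $u+z$;
- on $[\sigma,t_f]$, the control $u$.

Its trajectory agrees with $x$ from time σ on, so it is admissible from $\tau-h$. By (4), its excess is at most
$$E_a[u,\tau]+\Phi(z)-\Phi(0)+Ch^{-q}|\xi(z)|^2\leq E_a[u,\tau]-(\epsilon-C\epsilon^2)h^q\|r\|^2.$$
This excess is also at least $-\Delta_a(\tau-h)$. Fix $\epsilon\leq1/(2C)$ and use (7) to obtain (6). □

**Theorem 3.1.** Under Assumption 2.1, there is $c>0$ such that, for all small $h>0$ and every control $u$ admissible from $t_D+h$,
$$E[u,t_D+h]\geq c\,h^{2\nu-1}\min\{1,\|u-u^*\|^2\}.$$

**Proof.** Apply Lemma 3.1 on $[t_D+h/2,\,t_D+h]$, and note that $\Delta(t_D+h/2)=0$. □

To go beyond the Darboux point, we need coordinates for the trajectories near an extremal. Fix $\tau\in J$. For small $v=(w,d)\in L^2[\tau,t_f]\times M_0$, let $y$ be the solution with control $u_a+w$ and $y(t_f)=x_a(t_f)+d$. Define
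$$\xi_a(v)=y(\tau)-x_a(\tau),\qquad \Psi_a(v)=I(y)-I(x_a)-\lambda_a(\tau)\cdot\xi_a(v),$$
where both costs (1) are taken on $[\tau,t_f]$. These maps have derivatives up to order four bounded uniformly in τ. By (3) and transversality,
$$\xi_a(0)=0,\qquad\Psi_a(0)=0,\qquad\Psi_a'(0)=0\qquad\text{for all }a.\tag{8}$$
If $\xi_a(v)=0$, then $u_a+w$ is admissible from τ and has excess $\Psi_a(v)$. Conversely, every admissible control with $\|w\|\leq\rho$ arises in this way, with $|d|\leq C\|w\|$.

**Theorem 3.2.** Under Assumption 2.1, there is $c>0$ such that, for all small $h>0$,
$$\Delta(t_D-h)\geq c\,h^{4\nu-2}.$$

**Proof.** Put $\tau=t_D-h/2$. We claim that, for every sufficiently small $s>0$, there is a control $\tilde u$ admissible from τ with
$$N(\tilde u)\geq s/2,\qquad E[\tilde u,\tau]\leq Cs^4.\tag{9}$$
Neither $C$ nor the allowed range of $s$ depends on $h$.

Since $\tau<t_D$, some control $u=u^*+w$ has $E[u,\tau]<0$. Let $s_0=\|w\|>0$. If $s_0\geq s$, take $\tilde u=u$. Otherwise, let $v$ represent $u$, and put $\hat v=v/s_0$. The norm of $\hat v$ is at most $C$.

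The derivative $\xi'(0)$ has a right inverse $R$ bounded independently of $h$. Indeed, consider variations with $d=0$ and with control supported in the fixed interval $[t_D,\max J]$. On these, $\xi'(0)$ equals $-\Gamma$ for that interval, followed by a transition matrix. Hence, (5) applies with a fixed length.

By the implicit function theorem, the equation
$$\xi(\mu\hat v+R\zeta)=0$$
has a unique small solution $\zeta(\mu)\in\mathbb R^n$ for $|\mu|\leq\mu_0$. The number $\mu_0$ and the bounds on four derivatives of ζ are independent of $u$ and $h$. Take $s\leq\mu_0$. Uniqueness gives $\zeta(0)=\zeta(s_0)=0$, so that
$$|\zeta(\mu)|\leq C|\mu|\,|\mu-s_0|\leq Cs^2\qquad\text{for }|\mu|\leq s.$$
Thus, both $\mu=s$ and $\mu=-s$ give admissible controls with $N\geq s-Cs^2\geq s/2$.

By (8), the excess along this curve of controls has the form
$$\Psi(\mu\hat v+R\zeta(\mu))=\alpha\mu^2+\beta\mu^3+O(\mu^4),$$
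with a uniform remainder. It is negative at $\mu=s_0$, so that $\alpha+\beta s_0\leq Cs_0^2$. Choose $\mu=\pm s$ with $\beta\mu=-|\beta|s$. Then,
$$\alpha+\beta\mu\leq\alpha+\beta s_0\leq Cs^2,$$
which proves (9).

Lemma 3.1 on $[t_D-h,\tau]$ now gives $\Delta(t_D-h)\geq ch^qs^2-Cs^4$. The choice $s^2=\epsilon h^q$, with ε small and fixed, completes the proof. □

The slow rate of Theorem 3.2 can occur in only one situation.

**Theorem 3.3.** Under Assumption 2.1, suppose that at least one of the following holds:

(i) some control $u\neq u^*$, admissible from $t_D$, has $E[u,t_D]\leq0$;

(ii) $t_D$ is of Type 2;

(iii) $t_D$ is not conjugate.

Then, there is $c>0$ such that $\Delta(t_D-h)\geq c\,h^{2\nu-1}$ for all small $h>0$.

**Proof.** Let $S(\tau)$ be the supremum of $N(u)$ over the controls admissible from τ with $E[u,\tau]\leq0$. This function is nonincreasing. Let $S_0$ be its limit as $\tau\uparrow t_D$. Lemma 3.1 on $[t_D-h,\,t_D-h/2]$ gives
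$$\Delta(t_D-h)\geq cS_0^2h^q.$$
It remains to show that $S_0=0$ excludes (i), (ii), and (iii). Suppose, then, that $S_0=0$.

First, $S(t_D)=0$, which excludes (i).

Second, $S(\tau)\leq\rho$ for τ near $t_D$. The infimum from τ may thus be taken over the admissible controls with $\|u-u^*\|\leq\rho$. By Property 2.1, this set is weakly compact and the cost is weakly lower semicontinuous on it. The infimum is attained, which excludes (ii).

Third, take $\tau_k\uparrow t_D$ and controls $u^*+w_k$, admissible from $\tau_k$, with negative excess. Then $s_k=\|w_k\|\to0$. Prolong each $w_k$ by zero to the fixed time $\tau=\min J$, and let $v_k$ represent it. Along a subsequence, $\hat v_k=v_k/s_k$ converges weakly to some $\hat v=(\hat w,\hat d)$, with $\hat w=0$ before $t_D$.

From $\xi(v_k)=0$, we get $\xi'(0)\hat v=0$. The linearized trajectory of $\hat v$ therefore vanishes up to $t_D$, so $\hat v$ is an admissible variation on $[t_D,t_f]$. The second variation is
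$$\Psi''(0)(v,v)=\|w\|^2+Q(v),$$
$$Q(v)=d\cdot g_{xx}d+\int_\tau^{t_f}(2w\cdot H_{ux}\delta x+\delta x\cdot H_{xx}\delta x)\,dt,$$
where $\delta x$ is the linearized trajectory of $v$. The form $Q$ is weakly sequentially continuous. From $\Psi(v_k)<0$ and (8), we get $1+Q(\hat v_k)\leq Cs_k$. Hence, $Q(\hat v)\leq-1$. It follows that $\hat v\neq0$ and $\|\hat w\|^2+Q(\hat v)\leq0$, which excludes (iii). □

**Comment 3.1.** Each alternative in Theorem 4.1 of Ref. 1 now has a rate. A second optimal control forces a loss of at least $ch^q$, while conjugacy alone guarantees $ch^{2q}$. A Type-2 point need satisfy neither alternative (Ref. 1, Comment 4.1). In the present class, it nevertheless obeys the same bound as a point with a second optimal control.

## 4. Darboux Points on Neighboring Extremals

We now transfer a successful competitor from one extremal to another. The cost of the transfer is proportional to $N^2$, like the gain in (6), so the two can be compared however small the competitor's deviation is.

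**Lemma 4.1.** Under Assumption 2.1, there is $K\geq1$ with the following property. Let $a\neq b$ be small, let $h=(K|a-b|)^{1/q}$, and suppose that $[\tau-2h,\tau]\subset J$. If $\Delta_b(\tau)>0$, then $\Delta_a(\tau-2h)>0$.

**Proof.** Put $\delta=|a-b|=h^q/K$. Let $u=u_b+w$ be admissible from τ on $x_b$, with negative excess. We construct a control $\tilde u$, admissible from $\tau-h$ on $x_a$, such that
$$N_a(\tilde u)>0,\qquad E_a[\tilde u,\tau-h]\leq C\delta N_a(\tilde u)^2,\tag{10}$$
with $C$ independent of $K$. The displacements below are at most $C\delta$, so Lemma 2.1 applies to them when $K$ is large.

Suppose first that $\|w\|>\rho$. Steer from $x_a(\tau-h)$ to $x_b(\tau)$, and then use $u$. The costs of $x_a$ and $x_b$ differ by at most $C\delta$. By (4), the excess is at most $C\delta+Ch^{-q}\delta^2\leq C\delta$. Also, $N_a(\tilde u)\geq\rho-C\delta\geq\rho/2$. This gives (10).

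Suppose next that $\|w\|\leq\rho$, and let $v=(w,d)$ represent $u$. Then $\xi_b(v)=0$ and $\Psi_b(v)<0$. Since (8) holds for every parameter value, $\partial_a\xi_a$ vanishes at $v=0$, and $\partial_a\Psi_a$ vanishes there to second order. Consequently,
$$|\xi_a(v)|\leq C\delta\|w\|,\qquad\Psi_a(v)\leq C\delta\|w\|^2.$$
Steer from $x_a(\tau-h)$ to $x_a(\tau)+\xi_a(v)$, and then use $u_a+w$. The trajectory ends at $x_a(t_f)+d\in M_0$. Its excess is at most
$$\Psi_a(v)+Ch^{-q}|\xi_a(v)|^2\leq C\delta\|w\|^2,$$
and $N_a(\tilde u)\geq\|w\|>0$. Again, (10) holds.

Lemma 3.1 on $[\tau-2h,\tau-h]$ gives
$$\Delta_a(\tau-2h)\geq(cK-C)\,\delta\,N_a(\tilde u)^2,$$
which is positive for $K$ large. □

**Theorem 4.1.** Under Assumption 2.1, every $x_a$ with $a$ small has a Darboux point, and
$$|t_D(a)-t_D(b)|\leq C|a-b|^{1/(2\nu-1)}$$
for all $a,b$ near 0.

**Proof.** Write $J=[t_D-3\epsilon,t_D+3\epsilon]$. Restrict the parameters to a ball on which $2(K|a-b|)^{1/q}<\epsilon/2$.

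Since $\Delta(t_D-\epsilon)>0$, Lemma 4.1 gives $\Delta_a(t_D-2\epsilon)>0$. If $\Delta_a(t_D+2\epsilon)$ were positive, the lemma would give $\Delta(t_D+\epsilon)>0$, which is false. Hence, $t_D(a)$ exists and lies within $2\epsilon$ of $t_D$.

Letting $\tau\uparrow t_D(b)$ in the lemma, we obtain
$$t_D(a)\geq t_D(b)-2(K|a-b|)^{1/q}.$$
Exchanging $a$ and $b$ completes the proof. □

**Corollary 4.1.** In a smooth sub-Riemannian manifold, not necessarily complete, consider the unit-speed normal geodesics issuing from a point. Suppose that one of them has a finite cut time, extends beyond it, and has finite index ν there. Then, near that geodesic, the cut time is a Hölder function of the initial covector, with exponent $1/(2\nu-1)$.

For a contact structure, $\nu=2$, and the exponent is $1/3$. For a structure defined by analytic vector fields, ν is finite whenever that geodesic is not abnormal.

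**Proof.** Take $f=0$ and $l=g=0$. Let $M$ be the given point, let the columns $F_j$ of $F$ be a generating family of vector fields, and traverse the geodesics backward. A curve of constant speed minimizes length exactly when it minimizes (1). The cut time is therefore $t_f-t_D$, and Theorem 4.1 applies.

The columns of $B_1$ are the brackets $[\sum_iu_i(t)F_i,F_j]$. For a contact structure and a nonzero velocity, these and the $F_j$ span the tangent space. In the analytic case, a vector $\eta\neq0$ annihilating every $B_j(t_D)$ gives $B_0^T\pi\equiv0$, which means that the geodesic is abnormal. □

## 5. Sharpness of the Exponents

**Theorem 5.1.** Let $\dot x=A(t)x+B(t)u$ be any smooth linear system with finite index ν at the time $0\in(t_0,t_f)$. Take $l=0$ and $\Omega=\mathbb R^n$. In each case below, there are a quartic polynomial $g$ and a smooth one-parameter family of extremals whose reference member has $t_D=0$.

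(i) With $M=\mathbb R^n$, the point is of Type 1, and $\Delta(-h)\sim ch^{4\nu-2}$.

(ii) With $M=\mathbb R^n$, the point is of Type 1, is not conjugate, and admits a second optimal control. Moreover:

- $\Delta(-h)\sim ch^{2\nu-1}$;
- some control admissible from $h$ has $N(u)=1$ and $E[u,h]\leq Ch^{2\nu-1}$;
- decreasing the parameter by ε moves the Darboux point by an amount asymptotic to $c\epsilon^{1/(2\nu-1)}$.

(iii) With $M$ an open half-space, the point is of Type 2, and the three estimates in (ii) hold.

Cases (i) and (ii) satisfy Assumptions 3.1 and 4.1 of Ref. 1.

**Proof.** Choose $\eta\neq0$ annihilating $B_0(0),\dots,B_{\nu-2}(0)$; any $\eta\neq0$ will do if $\nu=1$. Then $B_{\nu-1}(0)^T\eta\neq0$. Let $\dot\pi=-A^T\pi$, $\pi(0)=\eta$, and $\beta=B^T\pi$. The function β vanishes at 0 to order exactly $\nu-1$.

Put
$$W(\tau)=\int_\tau^{t_f}|\beta|^2dt,\qquad \theta(\tau)=1/W(\tau)-1,$$
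and scale η so that $W(0)=1$. The function θ is nondecreasing, and
$$\theta(\tau)\sim\kappa\tau^q\quad\text{as }\tau\to0,\qquad\kappa>0.\tag{11}$$

For $k=0$ or $k=1$, let
$$g(x)=\gamma(\pi(t_f)\cdot x),\qquad\gamma(z)=z^4/4-(1+k)z^2/2.$$
Choose a vector $e$ with $\pi(t_f)\cdot e=1$. The extremal ending at $ae$ has $\lambda_a=\gamma'(a)\pi$ and $u_a=-\gamma'(a)\beta$. We take $a=k$ as the reference member.

Since $(d/dt)(\pi\cdot x)=\beta\cdot u$, the control $u_a+w$ from $x_a(\tau)$ gives
$$z:=\pi(t_f)\cdot x(t_f)=a+\int_\tau^{t_f}\beta\cdot w\,dt.$$
Its excess is
$$\gamma(z)-\gamma(a)-\gamma'(a)(z-a)+\tfrac12\|w\|^2.$$
If $W(\tau)=0$, the extremal is plainly optimal, and we set $\theta=+\infty$. Otherwise, $\|w\|^2\geq(z-a)^2/W(\tau)$, with equality when $w$ is a multiple of β. The least excess for a given $z$ is therefore
$$\tfrac12(z-a)^2\big[\theta(\tau)+a^2-k+\tfrac12(z+a)^2\big].\tag{12}$$
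Thus, for $M=\mathbb R^n$,
$$x_a\text{ is optimal from }\tau\iff\theta(\tau)\geq k-a^2.\tag{13}$$

For τ near 0, the minimum of (12) is attained, and the optimal controls are bounded multiples of β. They are uniformly bounded and equi-Lipschitz, which is Assumption 4.1 of Ref. 1. Assumption 3.1 of Ref. 1 holds because every control is admissible.

(i) Take $k=a=0$. By (13), $t_D=0$. Minimizing (12) gives $\Delta(-h)=\theta(-h)^2/4\sim\kappa^2h^{2q}/4$.

(ii) Take $k=a=1$. Again, $t_D=0$. This point is not conjugate, because $\gamma''(1)>0$. The choice $z=-1$ has $N=1$ and excess $2\theta(\tau)$. It gives both the second optimal control at $\tau=0$ and the required competitor at $\tau=h$.

For $\tau=-h$, the bracket in (12) is negative only when $|z+1|<|2\theta(-h)|^{1/2}$. Hence, $\Delta(-h)\sim2\kappa h^q$. Finally, (11) and (13) give $t_D(1-\epsilon)\sim(2\epsilon/\kappa)^{1/q}$.

(iii) Add to (ii) the terminal constraint $z>-1$. For small $\tau<0$, the expression (12) exceeds $2\theta(\tau)$ and tends to this value as $z\downarrow-1$. The infimum is not attained, so the point is of Type 2, and $\Delta(-h)=2|\theta(-h)|$. Values of $z$ close to $-1$ supply the competitor from $h$. For $0<a<1$, the value $z=-a$ is still allowed, so $t_D(a)$ is unchanged. □

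Example 1.1 is the case $\beta=\sqrt3\,t$, $\theta=\tau^3/(1-\tau^3)$.

**Remark 5.1.** Finiteness of the index cannot be replaced by controllability on every interval. Take $\dot x=\beta(t)u$, with β smooth, positive for $t\neq0$, and flat at 0. Formulas (12) and (13) still hold, but θ is now flat at 0. The estimates of Theorems 3.1–3.3 and 4.1 then fail for every exponent.

The next example shows that the exponent $1/3$ in Corollary 4.1 is optimal. It uses competitors created by a covering, as in the cut loci of $SO(3)$ and the lens spaces computed by Boscain and Rossi (Ref. 13).

**Example 5.1.** Consider the Heisenberg system
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\tfrac12(x_1u_2-x_2u_1).$$
We recall its classical solution (Ref. 6, Chapter 4). A unit-speed geodesic from the origin whose plane projection has curvature $a>0$ satisfies
$$x_3(s)=(as-\sin as)/(2a^2),$$
and it minimizes exactly for $s\leq2\pi/a$. For fixed $(x_1,x_2)$, the distance from the origin is a strictly increasing function of $|x_3|$.

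Now take $x_3$ modulo $2\pi$. The result is a complete, homogeneous contact manifold. In it, the geodesic minimizes exactly while $s\leq2\pi/a$ and $x_3(s)\leq\pi$. For $a\geq1$, the cut time is $2\pi/a$. For $a<1$, it is $(2\pi-\delta)/a$, where
$$\delta-\sin\delta=2\pi(1-a^2).$$
As $a\uparrow1$, the cut time is therefore
$$2\pi-[24\pi(1-a)]^{1/3}(1+o(1)).$$
No Hölder exponent greater than $1/3$ is possible.

When $\nu=1$, Theorem 4.1 makes $t_D(a)$ Lipschitz, and hence of bounded variation, for both types. For $\nu=2$, even bounded variation can fail, with all data smooth and no terminal constraint.

**Example 5.2.** Let $\dot x=\sqrt3\,t\,u$ on $[-1,1]$, with $x,u\in\mathbb R^2$, $l=0$, and $M=\mathbb R^2$. The index at $t=0$ is 2. For $j\geq1$, put
$$y_j=j^{-1/4},\qquad r_j=(y_j-y_{j+1})/4,\qquad P_j=(2+\log j,\;y_j).$$
Let φ be smooth and supported in the unit disc, with $0\leq\varphi\leq1$ and $\varphi(0)=1$. Define
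$$g(z)=-\tfrac12z_1^2+G(z),\qquad G(z)=-\tfrac12\sum_jr_j^2\,\varphi\big((z-P_j)/r_j\big).$$
The supports are disjoint and tend to infinity, so $g$ is smooth.

The constant trajectories $x_a\equiv(0,a)$ are extremals. With $\theta=\tau^3/(1-\tau^3)$, the least excess for the endpoint $z$ is
$$G(z)+\tfrac12(z_2-a)^2+\tfrac12\theta\,|z-(0,a)|^2.\tag{14}$$
For $\tau<0$, this is unbounded below.

If $a=0$ or $a=y_j-2r_j$, then $|z_2-a|\geq r_i$ on the $i$th support, for every $i$. Thus, (14) is nonnegative for $\tau\geq0$, and $t_D(a)=0$ is a Type-2 point. If $a=y_j$, the endpoint $z=P_j$ makes (14) negative whenever $\theta<r_j^2/(2+\log j)^2$. Since $r_j\sim j^{-5/4}/16$, it follows that
$$t_D(y_j)\geq c\,j^{-5/6}(2+\log j)^{-2/3}.$$
These numbers have a divergent sum. Hence, $t_D(a)$ has infinite variation on every interval $[0,\epsilon]$.

## 6. Conclusions

For control-affine problems with fixed final time and quadratic control cost, a finite index ν at the Darboux point fixes the worst possible rate at which global optimality is lost. The sharp exponents are $2\nu-1$ for the margin before the point is reached, $4\nu-2$ for the loss beyond it, and $1/(2\nu-1)$ for its dependence on the extremal. At Type-2 points, the sharp exponent of the loss is $2\nu-1$.

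In particular, if an extremal is known to be optimal from τ to within a small ε, then $\tau\geq t_D-C\epsilon^{1/(4\nu-2)}$, and this exponent cannot be improved. Control constraints, singular arcs, free final time, and general dependence on the control, all of which the definition in Ref. 1 allows, are not covered by these results.
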